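# Scale-Free Multi-Class Selective Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mistake bounds for multi-class selective sampling compare the learner with a matrix $U$ that must separate all pairs of classes by one common margin. Such a matrix can have norm exponential in the number $K$ of classes, even when every input lies far from every decision boundary. We give a sampler that competes at once with every $U$ and every Euclidean system of pairwise margins, at an additive cost of $O(K\log K)$. If the inputs lie at distance $\rho$ from the boundaries of a linear classifier, it makes $O\big((K/\rho^2+K\log K)/q\big)$ expected mistakes while querying an expected fraction at most $q$ of the labels. The bound is free of the norm, the dimension and the horizon, extends to noisy labels, and is optimal up to a constant. This sampler takes time exponential in $K$. A polynomial-time version achieves $O(K\log(2\Gamma)/(q\rho^2))$, where $\Gamma$ is the aspect ratio of the class vectors, on which the Perceptron bound depends quadratically.

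## I. INTRODUCTION

A standard way to classify the vertices of a graph online is to embed them through the Laplacian and learn one weight vector per class. Because labels are costly, a selective sampler asks for only some of them. Yang, Zhao, Hai, Liu, Hoi and Li [21], building on [6], [8], proposed the multi-class sampler MSG. Their main result (Theorem 5) bounds its mistakes $M$, for every comparator $U=[\mathbf u_1,\dots,\mathbf u_K]$, by

$$\mathbb E[M]\le \mathbb E\Big[\sum_{t\in\mathcal U}\mathcal L_t(U)+\frac h2\,tr(U^\top A_{\mathcal U}U)+\frac Kh\sum_{t\in\mathcal D}\frac{r_t}{1+r_t}-V\Big].\tag{1}$$

Here $\mathcal L_t$ is the multi-class hinge loss, $\mathcal U$ is the set of update rounds, and $A_{\mathcal U}=\gamma I+\sum_{t\in\mathcal U}\mathbf m_t\mathbf m_t^\top$ collects their inputs. The number $V$ counts updates made without a mistake. The last sum measures the uncertainty on the rounds $\mathcal D$ that are queried deterministically, and is at most $\ln\det(A_{\mathcal U}/\gamma)$.

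Three difficulties remain in this bound and in later work. First, the hinge loss asks for the same score gap between all pairs of classes. Suppose that the inputs lie at distance $\rho$ from the decision boundaries, and let $\Gamma$ be the ratio of the largest to the smallest $\|\mathbf u_j-\mathbf u_k\|$. Scaling $U$ to unit gaps can raise $\|U\|_F^2$ to order $K\Gamma^2/\rho^2$. Bound (1), the multi-class Perceptron [9] and the surrogate regret bounds of [13] are all quadratic in $U$.

Second, the known ways around the norm have their own costs. One Perceptron per pair of classes makes $O(K^2/\rho^2)$ mistakes, and the margin-free method of [12] also reduces to all pairs. Cutting planes [19] and improper logistic regression [11] are logarithmic in the norm but linear in the dimension. Combining them with a random projection [2] gives $O(K\rho^{-2}\log(KT)\log(KT\Gamma/\rho))$ on $T$ rounds fixed in advance.

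Third, the query bound in [21] depends on the sampler's own confidence scores, so it gives no label budget before the run.

We let each pair of classes have its own margin, and learn a second graph, on the classes, that fits these margins. Theorem 2 has the form of (1), guarantees at most $qT$ expected queries, and holds with the best of three complexity terms:

- the terms of (1) in log-determinant form, without the factor $K$;
- $O(K/\rho^2+K\log K)$, which Theorem 3 shows to be optimal;
- $O\big(K\rho^{-2}\log(2+\rho^2\|U\|_F^2/K)\big)$.

The first is classical in substance. To our knowledge the other two are new even when all labels are observed. The first and third are attained in polynomial time. For the second we need time $K^{O(K)}\mathrm{poly}(n,T)$ on $n$-dimensional inputs.

Section II introduces pairwise margins and the class graph. Section III treats online learning and Section IV selective sampling. Section V proves the lower bound, and Section VI concludes.

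## II. GRAPH CLASSIFICATION

We first define the losses, and then show that finitely many class geometries suffice to compete with all of them.

### A. Notation

There are $K\ge2$ classes. Round $t\le T$ brings an input $\mathbf m_t\in\mathbb R^n$ with $\|\mathbf m_t\|\le1$ and a label $y_t\in[K]$. On a graph with Laplacian $L$, the inputs are columns of a suitably scaled square root of $L^\dagger$, or of a low-rank truncation. As in [21], the analysis allows arbitrary sequences.

Write $\mathbf z_{jk}=\mathbf e_j-\mathbf e_k\in\mathbb R^K$, so that $U\mathbf z_{jk}=\mathbf u_j-\mathbf u_k$. The map $\mathrm{clip}$ truncates a number to $[-1,1]$. We fix $\varepsilon\in(0,1/40]$, and $C$ denotes an absolute constant that may change between occurrences.

### B. Pairwise Margins

**Definition 1.** *A margin system is an array $\theta_{jk}=\|\mathbf c_j-\mathbf c_k\|$, where $\mathbf c_1,\dots,\mathbf c_K$ are distinct points of a Euclidean space. Its loss is*

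$$\mathcal L_t(U,\theta)=\max_{k\ne y_t}\Big[1-\frac{\mathbf m_t^\top U\mathbf z_{y_tk}}{\theta_{y_tk}}\Big]_+.$$

The choice $\theta\equiv1$ gives the hinge loss $\mathcal L_t(U)$. If $U$ has distinct columns, we may also take $\theta_{jk}=\rho\|\mathbf u_j-\mathbf u_k\|$ with $\rho\in(0,1]$. When this loss vanishes on all rounds, the sequence has *geometric margin* $\rho$: each input is correctly classified and lies at distance at least $\rho$ from the boundaries of its class. This is the margin used for power diagrams in [5].

The polynomial-time algorithm uses an unnormalized variant,

$$\mathcal L_t^\rho(U)=\max_{k\ne y_t}\big[\max\{1,\rho\|U\mathbf z_{y_tk}\|\}-\mathbf m_t^\top U\mathbf z_{y_tk}\big]_+.$$

### C. Class Laplacian Regularization

A connected graph $H$ on $[K]$ with weights $w_{jk}$ has Laplacian $L_H=\sum_{j<k}w_{jk}\mathbf z_{jk}\mathbf z_{jk}^\top$ and resistances $R_H(j,k)=\mathbf z_{jk}^\top L_H^\dagger\mathbf z_{jk}$. The next lemma is a case of the Kiefer–Wolfowitz theorem [16].

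**Lemma 1.** *Every margin system $\theta$ has a connected graph with $\sum_{j<k}w_{jk}\theta_{jk}^2=K-1$ and $R(j,k)\le\theta_{jk}^2$ for all $j\neq k$.*

*Proof.* Among nonnegative weights satisfying the equality, maximize the log-determinant of the Laplacian on $\mathbf 1^\perp$. Its derivative in $w_{jk}$ is $R(j,k)$. Hence $R(j,k)\le\nu\theta_{jk}^2$ for some $\nu$, with equality when $w_{jk}>0$. Since $\sum w_{jk}R(j,k)=K-1$, we have $\nu=1$. □

The maximizer is unique by strict concavity. Call its Laplacian $L_\theta$ and define

$$\mathcal C(U,\theta)=tr(UL_\theta U^\top)=\sum_{j<k}w_{jk}\|\mathbf u_j-\mathbf u_k\|^2 .$$

For $\theta\equiv1$ all weights equal $2/K$, so $\mathcal C\le2\|U\|_F^2$. For $\theta_{jk}=\rho\|\mathbf u_j-\mathbf u_k\|$ we get

$$\mathcal C(U,\theta)=(K-1)/\rho^2.\tag{2}$$

### D. Finite Approximation

The learner does not know $\theta$, which has order $K^2$ entries on arbitrarily different scales. We show that about $K\log K$ bits describe what is needed. The rounding step follows the metric sketches of [1], [14], and shortening gaps between scales is also used in [14].

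A *code* is a family of vectors $\phi_{jk}=-\phi_{kj}$ in the unit ball of $\mathbb R^K$.

**Lemma 2.** *For every integer $s\ge1$ there is a set $\mathcal F_s$ of codes, with*
$$\ln|\mathcal F_s|\le C\big(\varepsilon^{-2}\ln(1/\varepsilon)K\ln K+s\big),$$
*that has the following property. If $\mathcal C(U,\theta)\le2^s$, there are $\phi\in\mathcal F_s$, a matrix $X\in\mathbb R^{n\times K}$ with $\|X\|_F^2\le4\,\mathcal C(U,\theta)$, and numbers $\kappa_{jk}$ with $|\kappa_{jk}-1|\le5\varepsilon$, such that*

$$\|X\phi_{jk}-\kappa_{jk}U\mathbf z_{jk}/\theta_{jk}\|\le\varepsilon\quad\text{for all }j\ne k.$$

*Proof.* **Sparsifying.** By [4], for $d>1$ every weighted graph on $K$ vertices has a reweighted subgraph with at most $\lceil d(K-1)\rceil$ edges whose Laplacian lies between the original one and $\big(\frac{\sqrt d+1}{\sqrt d-1}\big)^2$ times it. Take $d=36$ and round the weights up to powers of two. This gives $H$ with at most $36K$ edges and $L_\theta\preceq L_H\preceq4L_\theta$. In particular $R_H(j,k)\le\theta_{jk}^2$.

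Let $F$ range over the spanning forests of $H$ with two components. Let $w(F)$ be the product of the edge weights of $F$, and let $\tau$ be the sum of the same products over spanning trees. Kirchhoff's formula [18] states that $R_H(j,k)$ is the sum of $w(F)/\tau$ over the forests that separate $j$ from $k$.

Form a matrix $J$ whose row $F$ is $\sqrt{w(F)/\tau}$ times the centered indicator of the component containing class 1. The matrices $J^\top J$ and $L_H^\dagger$ annihilate $\mathbf 1$, and their quadratic forms agree on all $\mathbf z_{jk}$. By polarization they are equal. Put

$$\psi_{jk}=\frac{J\mathbf z_{jk}}{\|J\mathbf z_{jk}\|},\qquad X=UL_HJ^\top,\qquad Y=[\mathbf c_1,\dots,\mathbf c_K]L_HJ^\top .$$

Then $\|X\|_F^2=tr(UL_HU^\top)\le4\,\mathcal C(U,\theta)$, and likewise $\|Y\|_F^2\le4K$ by Lemma 1. Since $XJ\mathbf z_{jk}=U\mathbf z_{jk}$ and $YJ\mathbf z_{jk}=\mathbf c_j-\mathbf c_k$,

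$$\|Y\psi_{jk}\|=\frac{\theta_{jk}}{\sqrt{R_H(j,k)}}\ge1,\qquad \frac{U\mathbf z_{jk}}{\theta_{jk}}=\frac{X\psi_{jk}}{\|Y\psi_{jk}\|}.\tag{3}$$

**Shortening the gaps.** Let $g=\lceil36K+s+\log_2(32K/\varepsilon^2)\rceil$. Sort the binary exponents of the weights, and start a new *level* at each gap of size at least $g$. Shorten these gaps to exactly $g$ and shift the smallest exponent to zero. Call the result $H'$, with unit vectors $\psi'_{jk}$ defined as above. All weights in one level have been multiplied by a common factor. In both graphs, an edge is at least $2^g$ times heavier than any edge of a lower level.

Fix $j\neq k$. The forests separating $j$ from $k$ are the spanning trees of the graph with $j$ and $k$ identified. The coordinates of $\psi_{jk}$ are the square roots of their normalized weights, with signs that do not depend on the weights. Call such a tree *stable* if no exchange of one edge for an edge of higher level yields another tree.

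In a stable tree, the edges at or above any given level form a maximal forest among all edges at or above that level. Otherwise some such edge would have a lower-level edge on its fundamental cycle. Thus all stable trees have equally many edges in each level. Consequently the restrictions of $\psi_{jk}$ and $\psi'_{jk}$ to stable trees coincide after normalization.

In either graph an unstable tree has at most a $2^{-g}$ fraction of the total weight. Together the unstable trees have at most a fraction $\delta=2^{36K-g}$. Each of the two unit vectors is therefore within $\sqrt{2\delta}$ of the common normalized restriction. This gives $\|\psi_{jk}-\psi'_{jk}\|^2\le8\delta\le\varepsilon^2/(4K2^s)$, and hence

$$\|X(\psi_{jk}-\psi'_{jk})\|\le\varepsilon,\qquad\|Y(\psi_{jk}-\psi'_{jk})\|\le\varepsilon.\tag{4}$$

The $\psi'_{jk}$ span a space of dimension at most $K$ that depends only on $H'$. Identify it isometrically with a subspace of $\mathbb R^K$ and restrict $X,Y$ to it. Their Frobenius norms do not increase.

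**Rounding.** The Johnson–Lindenstrauss lemma [15] gives, for any $p\ge2$ vectors, a linear map into dimension $O(\varepsilon^{-2}\ln p)$ that preserves their norms within a factor $1\pm\varepsilon$. Apply it to the vectors $Y\psi'_{jk}$ and the columns of $Y$. We obtain $Y_1\in\mathbb R^{r\times K}$, where $r=\lceil C\varepsilon^{-2}\ln K\rceil$ and $\|Y_1\|_F\le3\sqrt K$.

Round the entries of $Y_1$, independently and without bias, to adjacent multiples of $\varepsilon/\sqrt r$, and call the result $Y_2$. For a unit vector $\psi$, Hoeffding's lemma shows that the coordinates of $(Y_2-Y_1)\psi$ are independent and subgaussian with variance proxy $\varepsilon^2/(4r)$. So

$$\mathbb E\exp\big(r\|(Y_2-Y_1)\psi\|^2/\varepsilon^2\big)\le2^{r/2},$$

and $\|(Y_2-Y_1)\psi\|>\varepsilon$ has probability at most $(\sqrt2/e)^r<K^{-2}$. Fix a rounding whose error is at most $\varepsilon$ on every $\psi'_{jk}$. It satisfies $\|Y_2\|_F\le4\sqrt K$. Define

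$$\phi_{jk}=\psi'_{jk}/\max\{1,\|Y_2\psi'_{jk}\|\}.$$

By (3) and (4), the denominator lies between $1-3\varepsilon$ and $1+4\varepsilon$ times $\|Y\psi_{jk}\|$. The claimed approximation follows, with $\kappa_{jk}$ equal to $\|Y\psi_{jk}\|$ divided by that denominator.

**Counting.** The code is determined by $(H',Y_2)$. The graph $H'$ has at most $36K$ edges with exponents in $\{0,\dots,36Kg\}$. The logarithm of the number of such graphs is $O(K\ln(Kg))=O(K\ln(K/\varepsilon)+s)$, because $K\ln s\le K\ln K+s$. After scaling, $Y_2$ is an integer point of norm at most $4\sqrt{rK}/\varepsilon$ in dimension $rK$. Comparing volumes gives at most $(C/\varepsilon)^{rK}$ such points. □

## III. ONLINE LEARNING

This section builds deterministic procedures that compare pairs of classes. Section IV turns them into a sampler.

### A. Problem Setting

A *scorer* receives $\mathbf m_t$ and outputs a skew-symmetric matrix $P_t\in[-1,1]^{K\times K}$, where $P_t(j,k)$ is its preference for $j$ over $k$. On an arbitrary set $\mathcal U$ of rounds it is then updated with a pair $(y_t,k_t)$, where $k_t\ne y_t$. Write $N=|\mathcal U|$ and $\mathbf z_t=\mathbf z_{y_tk_t}$. The *deficit* of the scorer is

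$$S=\sum_{t\in\mathcal U}\big(1-P_t(y_t,k_t)\big)\in[0,2N].$$

Call an update *active* if $P_t(y_t,k_t)<1$. Only active updates contribute to $S$, and on them clipping a score can only reduce its contribution.

### B. Second-Order and Scale-Free Scorers

The first scorer uses the ridge predictor of [21], and its analysis is that of [3], [6]. Fix $h,\gamma>0$ and start from $A=\gamma I$ and $B=0$. Compute $\mathbf f_t=B^\top(A+\mathbf m_t\mathbf m_t^\top)^{-1}\mathbf m_t$ and output $P_t(j,k)=\mathrm{clip}(\mathbf f_t^\top\mathbf z_{jk}/h)$. An active update adds $\mathbf m_t\mathbf m_t^\top$ to $A$ and $\mathbf m_t\mathbf z_t^\top$ to $B$.

**Lemma 3.** *For every $U$, this scorer satisfies*
$$S\le\sum_{t\in\mathcal U}\mathcal L_t(U)+\frac h2\,tr(U^\top A_{\mathcal U}U)+\frac1h\ln\det(A_{\mathcal U}/\gamma).$$

*Proof.* An active update from $A$ to $A'$ raises $tr(B^\top A^{-1}B)$ by at most $2\mathbf f_t^\top\mathbf z_t+2\mathbf m_t^\top A'^{-1}\mathbf m_t$. Moreover $\mathbf m_t^\top A'^{-1}\mathbf m_t\le\ln(\det A'/\det A)$. At the end, $tr(B^\top A^{-1}B)\ge2h\,tr(U^\top B)-h^2tr(U^\top AU)$ and $A\preceq A_{\mathcal U}$. Divide by $2h$ and use $1-\mathbf m_t^\top U\mathbf z_t\le\mathcal L_t(U)$. □

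Next, each code $\phi$ defines a scorer. It starts from $W=0$, outputs $P_t(j,k)=\mathrm{clip}(\mathbf m_t^\top W\phi_{jk})$, and adds $\varepsilon\mathbf m_t\phi_{y_tk_t}^\top$ to $W$ on active updates.

**Lemma 4.** *If $\mathcal C(U,\theta)\le2^s$, the scorer of some code in $\mathcal F_s$ satisfies*
$$S\le\sum_{t\in\mathcal U}\mathcal L_t(U,\theta)+17\varepsilon N+2\,\mathcal C(U,\theta)/\varepsilon .$$

*Proof.* Take $\phi$ and $X$ from Lemma 2, and let $W_t$ be the matrix used in round $t$. Telescoping $\|W_t-X\|_F^2$ gives

$$\sum_{t\text{ active}}\mathbf m_t^\top(X-W_t)\phi_{y_tk_t}\le\frac{\|X\|_F^2}{2\varepsilon}+\frac{\varepsilon N}2 .$$

Lemma 2 and the identity $1-\kappa x=\kappa(1-x)+(1-\kappa)$ give $1-\mathbf m_t^\top X\phi_{y_tk_t}\le(1+5\varepsilon)\mathcal L_t(U,\theta)+6\varepsilon$. Thus

$$S\le(1+5\varepsilon)\sum_{t\in\mathcal U}\mathcal L_t(U,\theta)+7\varepsilon N+2\,\mathcal C(U,\theta)/\varepsilon .$$

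If the sum of losses exceeds $2N$, the lemma is trivial. Otherwise $5\varepsilon$ times this sum is at most $10\varepsilon N$. □

### C. A Polynomial-Time Scorer

To avoid enumerating codes, we learn a $K\times K$ covariance $\Sigma\succ0$ between the classes. The construction is related to the method of inscribed ellipsoids [20]. Here, however, volume is measured only in the class space, and the geometric margin controls the input space.

Fix $\rho,\mu\in(0,1]$ and put $\lambda=\varepsilon\rho^2/256$. Number the updates $i=1,\dots,N$ and define

$$a_i(W,\Sigma)=\max\Big\{1,\ \rho\|W\mathbf z_i\|,\ \sqrt{\mathbf z_i^\top\Sigma\mathbf z_i+\rho^2\|W\mathbf z_i\|^2/4}\Big\},$$

$$\Psi_l(W,\Sigma)=\mu\,tr\,\Sigma-\ln\det(\mu\Sigma)-K+\frac{\mu\rho^2}{16}\|W\|_F^2+\lambda\sum_{i\le l}\big[a_i(W,\Sigma)-\mathbf m_i^\top W\mathbf z_i\big]_+ .$$

After $l$ updates the scorer holds a pair $(W,\Sigma)$ that minimizes $\Psi_l$ within $\delta=\varepsilon\lambda/4$, and outputs $P_t(j,k)=\mathrm{clip}(\mathbf m_t^\top W\mathbf z_{jk})$. The objective is convex in $(W,\Sigma^{1/2})$. It is a log-determinant program with second-order cone constraints, so such a pair can be found in polynomial time.

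**Lemma 5.** *For every $U$, this scorer satisfies*
$$S\le\sum_{t\in\mathcal U}\mathcal L^\rho_t(U)+\varepsilon N+\frac{16\mu}\varepsilon\|U\|_F^2+\frac{256K}{\varepsilon\rho^2}\ln\Big(1+\frac3\mu\Big).$$

*Proof.* Let $(W,\Sigma)$ and $(W',\Sigma')$ be the pairs held before and after update $l$, and put $D=W'-W$. We show that a large move $D$ would allow a large covariance at the midpoint $\bar W=(W+W')/2$.

By simultaneous diagonalization, write $\Sigma=E^\top\Lambda^{-1}E$ and $\Sigma'=E^\top\Lambda E$, with $E$ invertible and $\Lambda$ positive diagonal. The geometric mean $\bar\Sigma=E^\top E$ satisfies

$$\bar\Sigma\preceq\frac{\Sigma+\Sigma'}2,\qquad(\det\bar\Sigma)^2=\det\Sigma\det\Sigma',\qquad(\mathbf z^\top\bar\Sigma\mathbf z)^2\le(\mathbf z^\top\Sigma\mathbf z)(\mathbf z^\top\Sigma'\mathbf z).$$

Define

$$\Sigma^*=\tfrac18(\Sigma+\Sigma')+\tfrac34\bar\Sigma+\tfrac{\rho^2}{64}D^\top D\ \succeq\ \bar\Sigma .$$

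**The midpoint needs no larger margins.** Fix $i$, and let $a,a'$ be the values of $a_i$ at the two pairs. Put $\mathbf v=\rho W\mathbf z_i/2$ and $b=\sqrt{a^2-\|\mathbf v\|^2}$, and define $\mathbf v',b'$ in the same way. Then $\|\mathbf v\|\le a/2$ and $\mathbf z_i^\top\Sigma\mathbf z_i\le b^2$, and likewise with primes. Hence

$$|a-a'|=\frac{\big|b^2-b'^2+\|\mathbf v\|^2-\|\mathbf v'\|^2\big|}{a+a'}\le|b-b'|+\tfrac12\|\mathbf v-\mathbf v'\|,$$

so $(a-a')^2\le\frac32(b-b')^2+\frac34\|\mathbf v-\mathbf v'\|^2$. It follows that

$$\begin{aligned}\Big(\frac{a+a'}2\Big)^2-\Big\|\frac{\mathbf v+\mathbf v'}2\Big\|^2&=\frac{b^2+b'^2}2-\frac{(a-a')^2}4+\frac{\|\mathbf v-\mathbf v'\|^2}4\\&\ge\frac{b^2+b'^2}8+\frac34bb'+\frac{\|\mathbf v-\mathbf v'\|^2}{16}\ \ge\ \mathbf z_i^\top\Sigma^*\mathbf z_i .\end{aligned}$$

The first two terms in the maximum defining $a_i$ are convex in $W$. Therefore $a_i(\bar W,\Sigma^*)\le(a+a')/2$.

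**Moving is costly.** The term $\mu\,tr\,\Sigma^*$ exceeds the average of $\mu\,tr\,\Sigma$ and $\mu\,tr\,\Sigma'$ by at most $\mu\rho^2\|D\|_F^2/64$. The Frobenius term at $\bar W$ falls below its average by exactly this amount. So

$$\Psi_{l-1}(\bar W,\Sigma^*)\le\frac{\Psi_{l-1}(W,\Sigma)+\Psi_{l-1}(W',\Sigma')}2-\ln\frac{\det\Sigma^*}{\det\bar\Sigma}.$$

The left side is at least $\Psi_{l-1}(W,\Sigma)-\delta$. With $\omega=\Psi_{l-1}(W',\Sigma')-\Psi_{l-1}(W,\Sigma)+2\delta$, we obtain

$$0\le\ln(\det\Sigma^*/\det\bar\Sigma)\le\omega/2.\tag{5}$$

**Each update pays for its deficit.** Let $a'=a_l(W',\Sigma')$ and $p=\mathbf m_l^\top W\mathbf z_l$. Put

$$I_l=\Psi_l(W',\Sigma')-\Psi_{l-1}(W,\Sigma)+2\delta=\omega+\lambda[a'-\mathbf m_l^\top W'\mathbf z_l]_+\ge0 .$$

We claim that

$$I_l\ge\lambda\big(1-\mathrm{clip}(p)-\varepsilon/8\big).\tag{6}$$

This is clear if $p>1$ or $\omega\ge2\lambda$. Otherwise $\omega<2\lambda\le1/16$, and (5) gives

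$$\tfrac18(\Sigma+\Sigma'-2\bar\Sigma)+\tfrac{\rho^2}{64}D^\top D=\Sigma^*-\bar\Sigma\preceq(e^{\omega/2}-1)\bar\Sigma\preceq\omega\bar\Sigma .$$

Both summands on the left are positive semidefinite. The first yields $\Lambda+\Lambda^{-1}\preceq\frac52I$, and thus $\bar\Sigma\preceq2\Sigma'$. The second then yields $\rho^2\|D\mathbf z_l\|^2/64\le2\omega\,\mathbf z_l^\top\Sigma'\mathbf z_l\le2\omega a'^2$.

So $\xi=\|D\mathbf z_l\|/a'$ satisfies $\xi^2\le\varepsilon\omega/(2\lambda)<1$. Since $a'\ge1$, we have $a'-\mathbf m_l^\top W'\mathbf z_l\ge a'(1-\xi)-p\ge1-\xi-p$. Therefore

$$I_l\ge\lambda(2\xi^2/\varepsilon-\xi+1-p)\ge\lambda(1-p-\varepsilon/8),$$

which proves (6) because $p\le\mathrm{clip}(p)$.

**Summing.** As $\Psi_0\ge0$, adding (6) over all updates gives $\lambda(S-\varepsilon N/8)\le\min\Psi_N+3\delta N$. Evaluate $\Psi_N$ at $W=U$ and $\Sigma=I/(\mu+3)$. There $\mathbf z_i^\top\Sigma\mathbf z_i\le2/3$, so $a_i=\max\{1,\rho\|U\mathbf z_i\|\}$, and

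$$\min\Psi_N\le K\ln(1+3/\mu)+\frac{\mu\rho^2}{16}\|U\|_F^2+\lambda\sum_{t\in\mathcal U}\mathcal L^\rho_t(U).$$

Dividing by $\lambda$ finishes the proof. □

### D. Combining the Scorers

The *pooled scorer* runs the following scorers on the same updates:

- the scorer of Lemma 3, with prior weight $1/3$;
- for $1\le s\le\lceil\log_22T\rceil$, the scorer of each code in $\mathcal F_s$, with weight $2^{-s}/(3|\mathcal F_s|)$;
- for $0\le i,j\le2T$, the scorer of Lemma 5 with $\rho=2^{-i}$ and $\mu=2^{-j}$, with weight $2^{-i-j}/12$.

It outputs the weighted average of their matrices. On an update, it multiplies each weight by the exponential of $\varepsilon$ times that scorer's entry $(y_t,k_t)$.

**Theorem 1.** *On every sequence of inputs and updates, the pooled scorer satisfies*
$$S\le\sum_{t\in\mathcal U}\ell_t+18\varepsilon N+\mathcal B$$
*simultaneously for all $U$, all margin systems $\theta$, all $\rho\in(0,1]$, and each of the following choices:*

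$$\begin{aligned}
\text{(a)}\quad&\ell_t=\mathcal L_t(U),&&\mathcal B=\frac h2\,tr(U^\top A_{\mathcal U}U)+\frac1h\ln\det\frac{A_{\mathcal U}}\gamma+\frac2\varepsilon;\\
\text{(b)}\quad&\ell_t=\mathcal L_t(U,\theta),&&\mathcal B=\frac C\varepsilon\,\mathcal C(U,\theta)+\frac{C\ln(1/\varepsilon)}{\varepsilon^3}K\ln K;\\
\text{(c)}\quad&\ell_t=\mathcal L^\rho_t(U),&&\mathcal B=\frac{CK}{\varepsilon\rho^2}\ln\Big(2+\frac{\rho^2\|U\|_F^2}K\Big).
\end{aligned}$$

*For fixed $\varepsilon$ it runs in time $K^{O(K)}\mathrm{poly}(n,T)$. Without the codes it runs in time $\mathrm{poly}(n,K,T)$ and still satisfies (a) and (c).*

*Proof.* For gains in $[-1,1]$, exponential weighting has deficit at most $\varepsilon N/2+\varepsilon^{-1}\ln(1/\pi)$ above that of any member of prior weight $\pi$ [7, Chapter 2]. Lemma 3 now gives (a).

For (b), apply Lemma 4 with the least $s\ge1$ such that $2^s\ge\mathcal C(U,\theta)$. Then $s\le1+\mathcal C(U,\theta)$, and Lemma 2 bounds $\ln(1/\pi)$.

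For (c), take $\mu=1/\max\{1,\rho^2\|U\|_F^2/K\}$, round $\rho$ and $\mu$ down to powers of two, and apply Lemma 5. Lowering $\rho$ does not increase $\mathcal L_t^\rho$, and $\varepsilon^{-1}\ln(1/\pi)=O((1+i+j)/\varepsilon)$ is absorbed in $\mathcal B$.

If an index needed in (b) or (c) lies outside the pool, then $\mathcal B\ge2T\ge S$. The running times follow from the size of the pool. □

## IV. SELECTIVE SAMPLING

We now convert the deficit bound into bounds on mistakes and queries.

### A. Problem Setting

In round $t$ the learner sees $\mathbf m_t$, predicts $\hat y_t$, and chooses $Q_t\in\{0,1\}$. It observes $y_t$ only if $Q_t=1$. The count $M$ includes all mistakes, observed or not. The pair $(\mathbf m_t,y_t)$ may depend on earlier rounds, but not on the random draws of round $t$.

### B. Label Query

Averaged preferences can be cyclic. However, a skew-symmetric game has value zero, so linear programming finds a distribution $\mathbf p_t$ with

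$$\sum_kP_t(j,k)\,p_t(k)\le0\quad\text{for every }j.\tag{7}$$

This is a maximal lottery [10]; a similar game underlies the reduction in [12]. We measure confidence by

$$\Delta_t=\max_j\Big[\min_{k\ne j}P_t(j,k)\Big]_+ .$$

If $\Delta_t>0$, then (7) forces $\mathbf p_t$ to be concentrated on the maximizing class. The query probability is that of the margin rule in [8], multiplied by a rate $q\in(0,1]$.

### C. Aggressive Learning

As in MSG, a correct prediction of low confidence also triggers an update. Let $V$ count these updates.

**Algorithm 1: Scale-free selective sampling**

**Input:** $q$, $\varepsilon$, $h$, $\gamma$ and $T$. For $t=1,\dots,T$:

1. Obtain $P_t$ from the pooled scorer, and compute $\mathbf p_t$ and $\Delta_t$.
2. Predict $\hat y_t\sim\mathbf p_t$.
3. Independently, set $Q_t=1$ with probability $q/(1+\Delta_t)$.
4. If $Q_t=1$ and $\hat y_t\ne y_t$, update the scorer with $(y_t,\hat y_t)$.
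5. If $Q_t=1$, $\hat y_t=y_t$ and $\Delta_t\le\varepsilon$, update it with $(y_t,k_t)$, where $k_t$ minimizes $P_t(y_t,k)$ over $k\ne y_t$.

**Theorem 2.** *Algorithm 1 makes at most $qT$ queries in expectation. For each choice of $(\ell_t,\mathcal B)$ in Theorem 1,*

$$q\,\mathbb E[M]\le\mathbb E\Big[\sum_{t\in\mathcal U}\ell_t+19\varepsilon|\mathcal U|+\mathcal B-V\Big].\tag{8}$$

*In particular, for a fixed sequence and a fixed comparator,*

$$\mathbb E[M]\le(1+40\varepsilon)\Big(\sum_{t=1}^T\ell_t+\frac{\mathbb E[\mathcal B]}q\Big).\tag{9}$$

*Proof.* Every query probability is at most $q$, which gives the first claim.

Condition on the past and on $(\mathbf m_t,y_t)$. We show that step 4 adds at least $q\Pr(\hat y_t\ne y_t)$ to the deficit in expectation. If $\Delta_t>0$, the prediction is deterministic. On a mistake, $1-P_t(y_t,\hat y_t)\ge1+\Delta_t$, and the update occurs with probability $q/(1+\Delta_t)$. If $\Delta_t=0$, then (7) and $P_t(y_t,y_t)=0$ show that the expected contribution is

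$$q\sum_{k\ne y_t}p_t(k)\big(1-P_t(y_t,k)\big)\ge q\Pr(\hat y_t\ne y_t).$$

In step 5 we have $P_t(y_t,k_t)\le\Delta_t\le\varepsilon$, so each such update adds at least $1-\varepsilon$. Thus $\mathbb E[S]\ge q\,\mathbb E[M]+(1-\varepsilon)\mathbb E[V]$. Theorem 1 and $V\le|\mathcal U|$ give (8).

For (9), note that $\mathbb E|\mathcal U|\le q\,\mathbb E[M]+\mathbb E[V]$ and $\mathbb E\sum_{t\in\mathcal U}\ell_t\le q\sum_t\ell_t$. Hence

$$(1-19\varepsilon)\big(q\,\mathbb E[M]+\mathbb E[V]\big)\le q\sum_t\ell_t+\mathbb E[\mathcal B],$$

and $(1-19\varepsilon)^{-1}\le1+40\varepsilon$. □

**Corollary 1.** *Take $\varepsilon=1/40$. On sequences of geometric margin $\rho$, and without knowing $\rho$, Algorithm 1 satisfies*
$$\mathbb E[M]\le\frac Cq\Big(\frac K{\rho^2}+K\ln K\Big).$$
*If the separating matrix has aspect ratio at most $\Gamma$, the polynomial-time version satisfies $\mathbb E[M]\le CK\ln(2\Gamma)/(q\rho^2)$.*

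*Proof.* For the first bound, use (b) and (2). For the second, translate the columns so that $\mathbf u_1=\mathbf 0$, and scale them so that their smallest distance is $1/\rho$. Then $\mathcal L_t^\rho(U)=0$ and $\|U\|_F^2\le K\Gamma^2/\rho^2$, so (c) applies. Theorem 1 holds on every run and the losses vanish, so the argument also covers adaptively chosen sequences. □

**Remark 1.** For $q=1$, case (a) is the log-determinant form of (1) without the factor $K$, at an extra cost of $19\varepsilon|\mathcal U|+2/\varepsilon$. Case (b) with $\theta\equiv1$ gives the usual hinge-loss bound with complexity $O(\|U\|_F^2+K\ln K)$ for fixed $\varepsilon$. Its gain comes from minimizing over $\theta$ in hindsight. The loss in (c) is not normalized, so under noise (c) weighs errors between distant classes more heavily than (b) does.

**Discussion.** A common margin can be exponentially expensive. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{K-1}$ and the following inputs, all divided by $\sqrt{38}$. Class $K$ contains $\mathbf e_0$ and every $\mathbf e_0-\mathbf e_j$ with $1\le j<K$. Class $j<K$ contains $\mathbf e_0+\mathbf e_j$ and, if $j\le K-2$, also $\mathbf e_0+\mathbf e_j\pm6\mathbf e_{j+1}$. The columns $\mathbf u_j=100^{-j}(2\mathbf e_j-\mathbf e_0)$ and $\mathbf u_K=\mathbf 0$ give geometric margin at least $0.87/(1.01\sqrt{5\cdot38})>1/20$.

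Now let $U$ be any matrix with zero hinge loss on these inputs. Translate it so that $\mathbf u_K=\mathbf 0$, and put $\beta_j=\mathbf u_j^\top\mathbf e_j$. The inputs $\mathbf e_0$ and $\mathbf e_0\pm\mathbf e_j$ force $\beta_j\ge2$, $-\beta_j<\mathbf u_j^\top\mathbf e_0<0$ and $\mathbf u_{j+1}^\top\mathbf e_j>-\beta_{j+1}$. Compare class $j$ with class $j+1$ on the input containing $+6\mathbf e_{j+1}$, and with class $K$ on the one containing $-6\mathbf e_{j+1}$. Adding the two inequalities gives

$$2\beta_j>2\mathbf u_j^\top(\mathbf e_0+\mathbf e_j)>\mathbf u_{j+1}^\top(\mathbf e_0+\mathbf e_j+6\mathbf e_{j+1})>4\beta_{j+1}.$$

So $\|\mathbf u_1-\mathbf u_K\|\ge2^{K-1}$. Every zero-loss comparator in (1) is exponentially large, whereas Corollary 1 gives $O(K\log K/q)$ on any sequence of these inputs.

## V. LOWER BOUND

Both terms of the first bound in Corollary 1 are necessary. The proof uses mistake trees [17], with each input repeated to account for the label budget.

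**Theorem 3.** *Let $K\ge2$, $\rho\le1/8$ and $q\in(0,1]$. There are $n$, $T$ and a distribution over sequences of geometric margin $\rho$ on which every learner with at most $qT$ expected queries has*
$$\mathbb E[M]=\Omega\big((K/\rho^2+K\ln K)/q\big).$$

*Proof.* We give two random sequences in which each label, given the past and the current input, is uniform on two classes.

For the first, let $r=\lfloor1/(2\rho^2)\rfloor$ and take orthonormal vectors $\mathbf b_i,\mathbf e_{il}$ for $i\le\lfloor K/2\rfloor$ and $l\le r$. The input $(\mathbf b_i+\mathbf e_{il})/\sqrt2$ gets label $2i-1$ or $2i$ according to whether an independent fair sign $\sigma_{il}$ is positive or negative. Let $\mathbf u_{2i-1}$ and $\mathbf u_{2i}$ be $\mathbf b_i\pm r^{-1/2}\sum_l\sigma_{il}\mathbf e_{il}$, and let $\mathbf u_K=\mathbf 0$ if $K$ is odd. The geometric margin is $1/\sqrt{2r}\ge\rho$ against the partner class, and at least $1/(2\sqrt2)$ against the others. The length is $\Omega(K/\rho^2)$.

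For the second, build a ranking $\pi$ of the classes by binary insertion. Class $i$ is placed in one of $2^{\lfloor\log_2i\rfloor}$ positions, with a fair coin deciding each comparison. A comparison of $j$ and $k$ is presented as $(\mathbf e_0+\mathbf e_j+\mathbf e_k)/\sqrt3$ and labeled by the class of smaller rank. Put $\mathbf u_j=3^{-\pi(j)}(2\mathbf e_j-\mathbf e_0)$. For the true label $y$ and any other class $l$, the score gap is at least $(3^{-\pi(y)}+3^{-\pi(l)})/(2\sqrt3)$, while $\|\mathbf u_y-\mathbf u_l\|\le\sqrt5\,(3^{-\pi(y)}+3^{-\pi(l)})$. The geometric margin therefore exceeds $1/8$. The length is $\sum_{i\le K}\lfloor\log_2i\rfloor=\Omega(K\ln K)$.

Take the longer sequence, of length $d$. If $q>1/2$, it already forces $d/2$ expected mistakes. Otherwise repeat each example in a block of $b=\lfloor1/(2q)\rfloor$ rounds, so that $T=bd$ and $qT\le d/2$. In expectation at least $d/2$ blocks receive no query. A round with no earlier query in its block is a mistake with conditional probability at least $1/2$. Hence $\mathbb E[M]\ge bd/4\ge d/(16q)$. □

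**Remark 2.** Like the upper bounds, Theorem 3 concerns arbitrary input sequences. A particular graph may admit fewer mistakes.

## VI. CONCLUSIONS

A multi-class sampler can adapt to an unknown Euclidean system of pairwise margins at an additive cost of $O(K\log K)$. Under geometric margin $\rho\le1/8$ and label rate $q$, this determines the optimal dimension-free and horizon-free mistake bound, $\Theta((K/\rho^2+K\log K)/q)$. Learning a covariance between the classes gives a polynomial-time sampler whose bound depends only logarithmically on their aspect ratio. Whether the optimal bound can be attained in time polynomial in $K$ remains open.
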